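# Selection of Compromise Solutions of Inconsistent Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inconsistent split feasibility problem can have many compromise solutions. Iiduka's algorithm, which uses a gradient step of size $\alpha_n$ and an anchor of weight $\gamma_n$ at the initial point, drives the distance to the set of these solutions to zero. This paper asks which solution, if any, it selects. We work in $\mathbb R^N$ with a bounded constraint set that is handled by composing and averaging projections. For problems that have Lagrange multipliers and $C^{1,p-2}$ boundaries, where $2<p\le3$, we determine exactly which admissible step sizes guarantee convergence. The limit is then the solution nearest to the initial point. For $\alpha_n\sim n^{-a}$ and $\gamma_n\sim n^{-b}$, the condition is $b<pa$, whereas analyses based on error bounds need $b<2a$. For $C^2$ data satisfying a second-order sufficient condition, we also identify what competes with the anchor: an explicit convex function that measures curvature along the solution set. The limit balances distance against curvature when $b=3a$, and the iterates approach the flattest solutions when $b>3a$. If all the sets are defined by finitely many globally analytic convex inequalities, as balls and polyhedra are, then all admissible step sizes select the nearest solution.

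**Keywords:** compromise solution; fixed point; hybrid steepest descent method; inconsistent split feasibility problem; projection method; solution selection

**Mathematics Subject Classification:** 47H09; 65K05; 90C25

## 1 Introduction

A split feasibility problem asks for a point of a closed convex set $C\subset\mathbb R^N$ whose image under a matrix $A\in\mathbb R^{M\times N}$ lies in finitely many nonempty closed convex sets $Q^{(j)}$ $(j\in\mathcal J)$. When there is no such point, one can insist on $x\in C$ and minimize

$$f_D(x):=\frac12\sum_{j\in\mathcal J}v^{(j)}d\big(Ax,Q^{(j)}\big)^2, \tag{1.1}$$

where $v^{(j)}>0$ and $d$ is the Euclidean distance. The minimizers are called *compromise solutions* [9, 10]. Iiduka [10] represented $C$ as a fixed point set and studied the following problem.

**Problem 1.1.** *Let $T\colon\mathbb R^N\to\mathbb R^N$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$, and let $f\colon\mathbb R^N\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Find a point of*
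$$X^\star:=\operatorname{argmin}\{f(x):x\in\mathrm{Fix}(T)\}.$$

Apart from a relaxation, safeguarding projections, and conjugate gradient terms, the algorithm in [10] is

$$x_{n+1}=\gamma_nx_0+(1-\gamma_n)T\big(x_n-\alpha_n\nabla f(x_n)\big),$$

and its standard step sizes are

$$\alpha_n=\frac{\bar\alpha}{(n+1)^{a}},\qquad \gamma_n=\frac1{(n+1)^{b}},\qquad 0<a<b<1-a. \tag{1.2}$$

When $\mathrm{Fix}(T)$ is bounded, [10, Theorem 2.1] gives

$$\lim_{n\to\infty}d(x_n,X^\star)=0. \tag{1.3}$$

The point of [10] is to allow $X^\star$ to contain more than one point, but (1.3) does not distinguish between such points. We therefore ask: *which compromise solution does the algorithm select?*

The anchor suggests the answer $x^\circ:=P_{X^\star}(x_0)$, where $P$ denotes the metric projection. Results of this kind are known for related schemes with three scales [6, 15, 16]. The closest is due to Xu [16]. It assumes an error bound $\|x-T(x)\|\ge \mathrm{const}\cdot d(x,\mathrm{Fix}(T))^\theta$ and, in our notation, $\alpha_n^{1+1/\theta}/\gamma_n\to0$. Even a linear error bound thus leads to the requirement $b<2a$. The associated implicit scheme need not converge when its two parameters vanish jointly [8]. The exponent 2 also appears without an anchor. There, convergence of the iterates is obtained from the Attouch–Czarnecki condition [2, 4, 5], which under quadratic growth is ensured by $\sum_n\alpha_n^2<\infty$.

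These results concern general mappings or functions. The mappings used for split feasibility problems, including those in [10], are made of projections. We call a mapping a *projection scheme* if it is obtained from the identity $\mathrm{Id}$ and projections onto closed convex sets by finitely many compositions and convex combinations with positive weights. Simultaneous, cyclic, and string-averaging projections are examples. For such mappings, with a bounded constraint set, we prove the following.

(I) If multipliers exist and the boundaries are of class $C^{1,p-2}$, where $2<p\le 3$, the critical exponent is $p$. With (1.2), the iterates converge to $x^\circ$ when $b<pa$, and they can diverge when $b\ge pa$. Theorem 2.1 gives the exact condition for all step sizes allowed in [10]. Without the anchor, and for nonincreasing step sizes, the exact condition is $\sum_n\alpha_n^p<\infty$ (Theorem 2.2).

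(II) If, in addition, the data are of class $C^2$ and satisfy a second-order sufficient condition, and $\alpha_n^3/\gamma_n\to\kappa\in(0,\infty)$, the iterates converge to the minimizer over $X^\star$ of
$$\tfrac12\|x-x_0\|^2+\kappa\Psi(x).$$
Here $\Psi$ is an explicit convex function formed from the Hessian of $f$ and the curvatures of the sets. If $\kappa=\infty$, the iterates approach the minimizers of $\Psi$ (Theorem 2.3).

(III) If $f=f_D$ and all the sets are defined by finitely many globally analytic convex inequalities, the limit is $x^\circ$. This needs neither multipliers nor a further condition on the step sizes (Theorem 2.4).

The variational rule in (II) also holds for cyclic projections, although their cycles have no variational characterization in general [3].

Our main device is to compare the iterates with a point $q+\alpha_nz$, where $q\in X^\star$ and $z$ is a fixed point of the scheme linearized at $q$. This removes the error of order $\alpha_n^2$. Displaced comparison points were used for sums of smooth functions by Mishchenko, Khaled, and Richtárik [12]. We also use selection by a rescaled variational limit [1], a trapping argument of the type in [6], and the cylindrical structure of analytic constraints known from the study of penalty trajectories [7]. A drift toward flat minimizers, caused there by noise, is known for stochastic gradient descent [11].

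Section 2 recalls the algorithm and proves the theorems. Section 3 computes the limit in an example. Section 4 summarizes the results and their scope.

## 2 The Algorithm and Its Limits

We study the following method [10, Algorithm 2.1].

**Algorithm 2.1.**

*Step 0.* Fix a closed convex set $K$, $\mu\in(0,1]$, and $x_0\in\mathbb R^N$. Fix $\alpha_n,\gamma_n\in(0,1]$ and $\beta_n^{(l)},\delta_n^{(l)}\in[0,1]$ $(l=1,2)$. Set $d_0^f:=-\nabla f(x_0)$, $d_0^T:=(T-\mathrm{Id})(x_0+\alpha_0d_0^f)$, and $n:=0$.

*Step 1.* With a freely chosen vector $w_n^T$, set
$$y_n:=P_K\big(x_n+\alpha_nd_n^f\big),\qquad d_{n+1}^T:=T(y_n)-y_n+\beta_n^{(1)}d_n^T+\beta_n^{(2)}w_n^T.$$

*Step 2.* With a freely chosen vector $w_n^f$, set
$$x_{n+1}:=P_K\Big(\gamma_nx_0+(1-\gamma_n)P_K\big(y_n+\mu d_{n+1}^T\big)\Big),$$
$$d_{n+1}^f:=-\nabla f(x_{n+1})+\delta_n^{(1)}d_n^f-\delta_n^{(2)}w_n^f.$$
Increase $n$ by one and return to Step 1.

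Conditions (A1)–(A3) below are those of [10].

**Assumption 2.1.**

(A1) *$K$ is bounded and contains $\mathrm{Fix}(T)$.*

(A2) *$(w_n^T)$ and $(w_n^f)$ are bounded.*

(A3) *$\alpha_n\le2/L$, and*
$$\begin{gathered}\sum_n\gamma_n=\infty,\qquad \alpha_n\to0,\qquad \frac{\gamma_n}{\alpha_n}\to0,\qquad \sup_n\Big(\frac{\alpha_n}{\alpha_{n+1}}+\frac{\gamma_n}{\gamma_{n+1}}\Big)<\infty,\\ \frac1{\gamma_{n+1}}\Big|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big|\to0,\qquad \frac1{\alpha_{n+1}}\Big|1-\frac{\gamma_n}{\gamma_{n+1}}\Big|\to0,\qquad \beta_n^{(l)}\le\gamma_n^2,\qquad\delta_n^{(l)}\le\gamma_{n+1}^2.\end{gathered}\tag{2.1}$$

(A4) *$T$ is a projection scheme whose sets have a common point.*

Define
$$U:=P_K\circ\big((1-\mu)\mathrm{Id}+\mu T\big)\circ P_K,\qquad S_\alpha(x):=U\big(x-\alpha\nabla f(x)\big).$$
Then $U$ is a projection scheme. We fix an expression for it, number the occurrences of projections by $i\in\mathcal I$, and denote their sets by $C_i$. Thus, the $C_i$ are the sets of $T$ and two copies of $K$.

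Under (A1)–(A3), the sequences $(x_n)$, $(d_n^T)$, and $(d_n^f)$ are bounded, and (1.3) holds [10, Lemmas 2.1 and 2.2, Theorem 2.1]. Nonexpansivity and (2.1) then give

$$x_{n+1}=P_K\big(\gamma_nx_0+(1-\gamma_n)S_{\alpha_n}(x_n)\big)+O(\gamma_n^2),\qquad \alpha_{n+1}-\alpha_n=o(\gamma_n). \tag{2.2}$$

The set $X^\star$ is nonempty, compact, and convex. We write $\operatorname{ri}X^\star$ for its relative interior and $V$ for the subspace parallel to its affine hull. Since $f$ is convex and is constant on $X^\star$, its gradient takes a single value $c$ on $X^\star$. The tangent and normal cones of $C_i$ at $q$ are denoted by $\mathcal T_i(q)$ and $\mathcal N_i(q)$.

### 2.1 Exact conditions for convergence

Fix $p\in(2,3]$.

**Assumption 2.2.** *The following hold at every $q\in\operatorname{ri}X^\star$.*

(B1) *$-c\in\sum_{i}\mathcal N_i(q)$.*

(B2) *All the cones $\mathcal T_i(q)$ are polyhedral, or $-c\in\operatorname{ri}\sum_i\mathcal N_i(q)$.*

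(B3) *For each $i$, $d(q+h,C_i)=O(\|h\|^{p-1})$ as $h\to0$ in $\mathcal T_i(q)$.*

Condition (B1) says that Lagrange multipliers exist. It holds if the relative interiors of the $C_i$ meet [13, Corollary 23.8.1]. Conditions (B2) and (B3) hold if each $C_i$ is a polyhedron or has a $C^{1,p-2}$ boundary near $\operatorname{ri}X^\star$. The second alternative in (B2) is strict complementarity, and it admits nonpolyhedral tangent cones.

The relevant measure of the step sizes is the sequence

$$s_0:=0,\qquad s_{n+1}:=(1-\gamma_n)s_n+\alpha_n^p. \tag{2.3}$$

If $\alpha_n^p/\gamma_n$ has a limit in $[0,\infty]$, then $s_n$ has the same limit, by Lemma 2.1(i) below applied to $\pm s_n$. For the step sizes (1.2), we therefore have $s_n\to0$ if and only if $b<pa$.

**Theorem 2.1.** *Fix $p\in(2,3]$, $\mu\in(0,1]$, and parameter sequences satisfying (2.1). The following statements about Algorithm 2.1 are equivalent.*

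(i) *$\lim_{n\to\infty}s_n=0$.*

(ii) *Whenever Assumptions 2.1 and 2.2 hold, $(x_n)$ converges to $P_{X^\star}(x_0)$.*

(iii) *Whenever Assumptions 2.1 and 2.2 hold, $(x_n)$ converges.*

*If (i) fails, divergence occurs for an inconsistent split feasibility problem in $\mathbb R^3$. In that problem, $T$ is the mean of the projections onto three sets that have a common interior point and $C^{1,p-2}$ boundaries near $X^\star$.*

Hence (1.3) cannot be strengthened to convergence under the hypotheses of [10]. Letting $p\downarrow2$ also shows that the earlier exponent 2 cannot be raised for arbitrary convex sets with a common interior point.

The same proof applies to the hybrid steepest descent method [17], which has no anchor.

**Theorem 2.2.** *Fix $p\in(2,3]$ and $\mu\in(0,1]$. Let $(\alpha_n)\subset(0,1]$ be nonincreasing, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. The iteration $x_{n+1}:=S_{\alpha_n}(x_n)$ converges to a point of $X^\star$ for all $x_0$ and all data satisfying (A1), (A4), and Assumption 2.2 if and only if $\sum_n\alpha_n^p<\infty$.*

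For $p=3$ and $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, this condition is $a>1/3$, whereas square summability requires $a>1/2$.

### 2.2 Proofs of Theorems 2.1 and 2.2

We begin with two standard facts.

**Lemma 2.1.** *Let $\tau_n\ge0$ satisfy $\tau_n\to0$ and $\sum_n\tau_n=\infty$, and let $(\phi_n)$ and $(\chi_n)$ be real sequences.*

(i) *If $\phi_{n+1}\le(1-\tau_n)\phi_n+\tau_n\chi_n$ for all large $n$, then $\limsup\phi_n\le\limsup\chi_n$.*

(ii) *Let $\phi_n\ge0$ and $\delta,B>0$. If, for each large $n$, either $\phi_{n+1}\le\phi_n-\delta\tau_n$ or $\phi_{n+1}\le B$, then $\limsup\phi_n\le B$.*

*Proof.* For (i), take $B>\limsup\chi_n$ and iterate $\phi_{n+1}-B\le(1-\tau_n)(\phi_n-B)$. In (ii), the second alternative must occur for some large $n$, and from then on both alternatives preserve the bound $B$. □

Next, we describe the evaluation of $U$. Given an input $y$ and arbitrary vectors $r=(r_i)_{i\in\mathcal I}$, replace the $i$th projection by the translation $u\mapsto u-r_i$. The final output and the output of the $i$th translation have the forms

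$$U[y,r]=y-\sum_i\omega_ir_i,\qquad u_i[y,r]=y-\sum_k\omega_{ik}r_k. \tag{2.4}$$

The coefficients depend only on the expression for $U$. In particular, $\omega_i>0$ is the product of the convex weights applied to the subexpressions that contain the $i$th projection.

The true evaluation $U(y)$ corresponds to the unique $r$ for which $u_i:=u_i[y,r]\in C_i$ and $r_i\in\mathcal N_i(u_i)$ for all $i$. We call these $r_i$ and $u_i$ the *residuals* and the *intermediate points* of $U(y)$.

**Lemma 2.2.** *For arbitrary $(y,r)$ and $(\bar y,\bar r)$, with $u_i:=u_i[y,r]$ and $\bar u_i:=u_i[\bar y,\bar r]$,*
$$\|U[y,r]-U[\bar y,\bar r]\|^2\le\|y-\bar y\|^2-\sum_i\omega_i\Big(\|r_i-\bar r_i\|^2+2\langle r_i-\bar r_i,u_i-\bar u_i\rangle\Big).$$

*Proof.* Equality holds for $\mathrm{Id}$ and for a single projection. The inequality passes to compositions by addition, and to convex combinations by the convexity of $\|\cdot\|^2$. □

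Taking $\bar y\in\bigcap_iC_i$ and $\bar r=0$ shows that the residuals of $U(y)$ satisfy

$$\|U(y)-\bar y\|^2\le\|y-\bar y\|^2-\sum_i\omega_i\|r_i\|^2. \tag{2.5}$$

It follows that the fixed point set of any projection scheme is the intersection of its sets, provided that this intersection is nonempty. In particular, $\mathrm{Fix}(U)=\mathrm{Fix}(T)$.

The next lemma supplies the displaced comparison point.

**Lemma 2.3.** *Let (B1) and (B2) hold at $q\in\operatorname{ri}X^\star$. There are vectors $z$ and $\lambda_i$ $(i\in\mathcal I)$ such that, with $e_i:=-c-\sum_k\omega_{ik}\lambda_k$,*

$$c+\sum_i\omega_i\lambda_i=0,\qquad z+e_i\in\mathcal T_i(q),\qquad\lambda_i\in\mathcal N_i(q),\qquad\langle\lambda_i,z+e_i\rangle=0. \tag{2.6}$$

*The vectors $\lambda_i$, and hence $e_i$, are unique.*

*Proof.* Let $U'$ be the scheme obtained by replacing each $C_i$ with $\mathcal T_i(q)$. It is nonexpansive and positively homogeneous, and $\mathrm{Fix}(U')=\bigcap_i\mathcal T_i(q)$. The mapping $B:=\mathrm{Id}-U'$ is maximal monotone. Its range $R$ is a cone, $\operatorname{cl}R$ is convex, and $\operatorname{ri}\operatorname{cl}R\subset R$, by the near convexity of ranges of maximal monotone mappings [14, Theorem 12.41].

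We claim that the polar cone of $R$ is $\mathrm{Fix}(U')$. If $h\in\mathrm{Fix}(U')$, then $\langle By,y-th\rangle\ge0$ for all $y$ and all $t>0$, so $\langle By,h\rangle\le0$. Conversely, if $h$ is in the polar cone of $R$, then $\|U'h\|\le\|h\|$ gives $\|Bh\|^2\le2\langle Bh,h\rangle\le0$. This proves the claim. Taking polars yields
$$\operatorname{cl}R=\operatorname{cl}\sum_i\mathcal N_i(q).$$

If the tangent cones are polyhedral, then $B$ is piecewise linear. Thus $R$ is a finite union of polyhedral cones and is closed, and (B1) gives $-c\in R$. Under the other alternative in (B2), we have $-c\in\operatorname{ri}\operatorname{cl}R\subset R$.

Choose $y$ with $By=-c$ and set $z:=y+c$, so that $z=U'(z-c)$. Let $\lambda_i$ be the residuals of this evaluation. Its intermediate points are $z+e_i$, and (2.6) follows from (2.4) and the characterization of the projection onto a cone.

Finally, let $(z,\lambda)$ and $(\bar z,\bar\lambda)$ both satisfy (2.6). Apply Lemma 2.2 to $(z-c,\lambda)$ and $(\bar z-c,\bar\lambda)$. The inner products are nonnegative by (2.6), so $\sum_i\omega_i\|\lambda_i-\bar\lambda_i\|^2\le0$. □

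Fix $q\in\operatorname{ri}X^\star$ and a solution of (2.6). Set
$$\rho(x):=f(x)-f(q)-\langle c,x-q\rangle\ge0,\qquad \varepsilon_i(\alpha):=d\big(q+\alpha(z+e_i),C_i\big).$$
For $0<\alpha\le1/L$, let $r_i$ and $u_i$ be the residuals and intermediate points of $U(x-\alpha\nabla f(x))$, and define

$$\begin{aligned}D_\alpha(x)&:=\alpha(1-\alpha L)\rho(x)+\sum_i\omega_i\Big(\alpha\langle\lambda_i,q-u_i\rangle+\tfrac14\|r_i-\alpha\lambda_i\|^2\Big),\\ E_\alpha&:=\alpha\rho(q+\alpha z)+\sum_i\omega_i\Big(\alpha\|\lambda_i\|\varepsilon_i(\alpha)+\varepsilon_i(\alpha)^2\Big).\end{aligned}$$

Every term in these expressions is nonnegative. Since $\rho(q+\alpha z)\le L\alpha^2\|z\|^2/2$, condition (B3) gives $E_\alpha=O(\alpha^p)$.

**Lemma 2.4.**

(i) *For all $x\in\mathbb R^N$ and $0<\alpha\le1/L$,*
$$\|S_\alpha(x)-q-\alpha z\|^2\le\|x-q-\alpha z\|^2-2D_\alpha(x)+2E_\alpha.$$

(ii) *Suppose that, along a sequence, $\alpha\to0$, $x$ tends to a point of $X^\star$, and $D_\alpha(x)=o(\alpha^2)$. Then, for all $i$,*
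$$u_i=x+\alpha e_i+o(\alpha),\qquad\langle\lambda_i,u_i-q\rangle=o(\alpha).$$

*Proof.* Set $\bar x:=q+\alpha z$, $y:=x-\alpha\nabla f(x)$, $\bar y:=\bar x-\alpha c$, and $\bar r_i:=\alpha\lambda_i$. Then $y-\bar y=x-\bar x-\alpha\nabla\rho(x)$. The convexity of $\rho$ and the inequality $\|\nabla\rho\|^2\le2L\rho$ give
$$\|y-\bar y\|^2\le\|x-\bar x\|^2-2\alpha(1-\alpha L)\rho(x)+2\alpha\rho(\bar x).$$

By (2.4) and (2.6), $U[\bar y,\bar r]=\bar x$ and $\bar u_i=q+\alpha(z+e_i)$. Since $r_i\in\mathcal N_i(u_i)$ and $\langle\lambda_i,z+e_i\rangle=0$,
$$\langle r_i-\bar r_i,u_i-\bar u_i\rangle\ge-\|r_i\|\varepsilon_i(\alpha)+\alpha\langle\lambda_i,q-u_i\rangle.$$
Moreover,
$$\|r_i\|\varepsilon_i(\alpha)\le\alpha\|\lambda_i\|\varepsilon_i(\alpha)+\tfrac14\|r_i-\alpha\lambda_i\|^2+\varepsilon_i(\alpha)^2.$$
Substituting these three estimates into Lemma 2.2 proves (i).

In (ii), each term of $D_\alpha(x)$ is $o(\alpha^2)$. This gives the second assertion, and also $r_i=\alpha\lambda_i+o(\alpha)$. Since $\nabla f(x)\to c$, the first assertion follows from (2.4). □

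**Lemma 2.5.** *Under Assumptions 2.1 and 2.2, $a_n:=\|x_n-q-\alpha_nz\|^2$ satisfies*

$$\begin{aligned}a_{n+1}\le{}&(1-\gamma_n)a_n+\gamma_n\big(\|q-x_0\|^2-\|x_n-x_0\|^2\big)\\&-2(1-\gamma_n)D_{\alpha_n}(x_n)+2E_{\alpha_n}+o(\gamma_n+\alpha_n^p).\end{aligned}\tag{2.7}$$

*Proof.* Write $q_n:=q+\alpha_nz$, $\hat x_n:=S_{\alpha_n}(x_n)$, and $v_n:=\gamma_nx_0+(1-\gamma_n)\hat x_n$. The last projection in $U$ is onto $K$, and its vector $e_i$ is zero. Hence $z$ is tangent to $K$ at $q$, and (B3) gives $d(q_n,K)^2=O(\alpha_n^{2p-2})=o(\alpha_n^p)$.

With $r:=v_n-P_K(v_n)$, we have
$$\|P_K(v_n)-q_n\|^2\le\|v_n-q_n\|^2-\|r\|^2+2\|r\|d(q_n,K)\le\|v_n-q_n\|^2+d(q_n,K)^2.$$
Therefore, (2.2) implies $a_{n+1}\le\|v_n-q_n\|^2+o(\gamma_n+\alpha_n^p)$. Next,

$$\|v_n-q_n\|^2=\gamma_n\|x_0-q_n\|^2+(1-\gamma_n)\|\hat x_n-q_n\|^2-\gamma_n(1-\gamma_n)\|\hat x_n-x_0\|^2. \tag{2.8}$$

We have $q_n\to q$ and $\|\hat x_n-x_n\|\le\alpha_n\|\nabla f(x_n)\|+2d(x_n,X^\star)\to0$. Lemma 2.4(i) now yields (2.7). □

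*Proof of Theorem 2.1.* **(i) implies (ii).** Fix $q\in\operatorname{ri}X^\star$. By (1.3), $\liminf\|x_n-x_0\|\ge\|x^\circ-x_0\|$. Hence (2.3) and (2.7) show that, for a sufficiently large constant $M_1$, the sequence $\phi_n:=a_n-M_1s_n$ satisfies
$$\phi_{n+1}\le(1-\gamma_n)\phi_n+\gamma_n\big(\|q-x_0\|^2-\|x^\circ-x_0\|^2+o(1)\big).$$
Since $s_n\to0$, Lemma 2.1(i) gives

$$\limsup_{n\to\infty}\|x_n-q\|^2\le\|q-x_0\|^2-\|x^\circ-x_0\|^2. \tag{2.9}$$

Letting $q\to x^\circ$ within $\operatorname{ri}X^\star$ proves (ii). Clearly, (ii) implies (iii).

**(iii) implies (i).** Suppose that $\limsup s_n>2\epsilon>0$. We construct a divergent instance in four steps.

*Step 1: intervals on which the anchor is weak.* There are arbitrarily late finite intervals $I\subset\mathbb N$ such that

$$\sum_{n\in I}(\alpha_n^p-\epsilon\gamma_n)\ge\epsilon. \tag{2.10}$$

Otherwise, for some $m$ and all $n\ge m$,
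$$\sigma_n:=\max_{m\le k\le n}\sum_{j=k}^{n-1}(\alpha_j^p-\epsilon\gamma_j)\in[0,\epsilon).$$
Since $\sigma_{n+1}\ge\sigma_n+\alpha_n^p-\epsilon\gamma_n$, we would have $s_{n+1}-\sigma_{n+1}\le(1-\gamma_n)(s_n-\sigma_n)+\epsilon\gamma_n$. Lemma 2.1(i) would then give $\limsup s_n\le2\epsilon$, a contradiction.

Because $\alpha_n\to0$, we can choose successive intervals $I_1,I_2,\dots$ satisfying (2.10) for which the sets
$$R_k:=\Big[\,k^{-1}\min_{n\in I_k}\alpha_n,\ k\max_{n\in I_k}\alpha_n\Big]$$
are pairwise disjoint. Let $\Omega_+$ and $\Omega_-$ be the unions of the $R_k$ over even and odd $k$, respectively.

*Step 2: the instance.* Define
$$\varphi_\pm(u):=(p-2)\int_0^{|u|}(|u|-v)\,v^{p-3}\mathbf 1_{\Omega_\pm}(v)\,dv.$$
These functions are nonnegative and convex, and $\varphi_+(u)+\varphi_-(u)\le|u|^{p-1}/(p-1)$. The increments of $\varphi_\pm'$ are bounded by those of $\operatorname{sign}(u)|u|^{p-2}$, so $\varphi_\pm\in C^{1,p-2}$.

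Write points of $\mathbb R^3$ as $(\xi,\eta,\zeta)$, and set
$$G(\xi,\eta):=(2+\xi)\,\varphi_+\Big(\frac{\eta}{2+\xi}\Big)+(2-\xi)\,\varphi_-\Big(\frac{\eta}{2-\xi}\Big)\qquad(|\xi|<2).$$
As a sum of perspectives of convex functions, $G$ is convex. It is nonnegative, locally of class $C^{1,p-2}$, and zero when $\eta=0$. Take

$$\begin{gathered}C_1:=\{\eta\le0\},\qquad C_2:=\{|\xi|\le\tfrac32,\ \zeta\ge G(\xi,\eta)\},\qquad C_3:=\{\|x\|\le1\},\\ T:=\tfrac13(P_{C_1}+P_{C_2}+P_{C_3}),\quad K:=\{\|x\|\le2\},\quad f(x):=\tfrac12(1+\zeta-\eta)^2,\quad x_0:=0.\end{gathered}\tag{2.11}$$

The function $f$ is (1.1) with $A=(0,-1,1)$ and the single set $Q=\{-1\}$. It has $L=2$, so $\alpha_n\le2/L$. The problem is inconsistent, and $X^\star=[-1,1]\times\{(0,0)\}$. The point $(0,\eta,1/2)$ is interior to all the sets when $\eta<0$ is close to zero. Thus (A1), (A3), (A4), and Assumption 2.2 hold. Let $(w_n^T)$ and $(w_n^f)$ be any bounded sequences.

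Put $t:=3/\mu$. Then $\omega_1=\omega_2=1/t$, $c=(0,-1,1)$, and $\rho(x)=(\zeta-\eta)^2/2$. At every $q\in\operatorname{ri}X^\star$, a solution of (2.6) is

$$\begin{gathered}z=(0,t-1,1-t),\qquad\lambda_1=(0,t,0),\qquad\lambda_2=(0,0,-t),\\ e_1=(0,1-t,-1),\qquad e_2=(0,1,t-1),\end{gathered}\tag{2.12}$$

with all other $\lambda_i$ equal to zero.

*Step 3: estimates on the even intervals.* Suppose that $(x_n)$ converges. By (1.3), its limit is $(\bar\xi,0,0)$ with $|\bar\xi|\le1$. Assume first that $\bar\xi\le0$, and take $q:=(1/2,0,0)$. In this step and the next, $n\to\infty$ within the intervals $I_k$ with $k$ even.

If $u/\alpha_n$ stays in a compact subset of $(0,\infty)$, then eventually $[\alpha_n/k,u]\subset R_k\subset\Omega_+$. Hence
$$\varphi_+(u)\ge\frac{u^{p-1}}{p-1}-u\Big(\frac{\alpha_n}{k}\Big)^{p-2}.$$
Combining this with the upper bound on $\varphi_++\varphi_-$, we obtain, for fixed $\xi\in[-1,1]$,

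$$G\big(\xi+o(1),\,t\alpha_n+o(\alpha_n)\big)=\alpha_n^{p-1}\big(\psi(\xi)+o(1)\big),\qquad\psi(\xi):=\frac{t^{p-1}(2+\xi)^{2-p}}{p-1}. \tag{2.13}$$

For large $n$, we have $\varepsilon_2(\alpha_n)\le G(1/2,t\alpha_n)$, and all other $\varepsilon_i(\alpha_n)$ vanish. Therefore,

$$E_{\alpha_n}\le2(t-1)^2\alpha_n^3+\psi(1/2)\alpha_n^p+o(\alpha_n^p). \tag{2.14}$$

We claim that

$$D_{\alpha_n}(x_n)\ge2(t-1)^2\alpha_n^3+\psi(\bar\xi)\alpha_n^p-o(\alpha_n^p). \tag{2.15}$$

It suffices to consider subsequences on which $D_{\alpha_n}(x_n)=O(\alpha_n^p)$. On these, Lemma 2.4(ii) and (2.12) show that the last two coordinates of $x_n$ are $(t-1)\alpha_n+o(\alpha_n)$ and $(1-t)\alpha_n+o(\alpha_n)$. Hence $\rho(x_n)=2(t-1)^2\alpha_n^2+o(\alpha_n^2)$.

The same lemma shows that the first two coordinates of $u_2$ are $\bar\xi+o(1)$ and $t\alpha_n+o(\alpha_n)$. The quantity $\omega_2\langle\lambda_2,q-u_2\rangle$ is the third coordinate of $u_2\in C_2$, so it is at least $\alpha_n^{p-1}(\psi(\bar\xi)+o(1))$ by (2.13). Since $p\le3$, this proves (2.15).

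*Step 4: the contradiction.* We have $a_n\to(1/2-\bar\xi)^2$, and so
$$\|q-x_0\|^2-\|x_n-x_0\|^2-a_n\to2\bar\xi\,(1/2-\bar\xi)\le0.$$
Also, $\delta:=\psi(\bar\xi)-\psi(1/2)>0$. Substituting (2.14) and (2.15) into (2.7) gives, for large $n$ in the even intervals,
$$a_{n+1}\le a_n-2\delta\alpha_n^p+o(\gamma_n+\alpha_n^p)\le a_n-\delta(\alpha_n^p-\epsilon\gamma_n).$$
By (2.10), $a_n$ decreases by at least $\delta\epsilon$ across every sufficiently late even interval. This contradicts the convergence of $(a_n)$. If $\bar\xi>0$, the same argument applies after reflecting $\xi$, with the odd intervals and $q=(-1/2,0,0)$. □

*Proof of Theorem 2.2.* The iterates lie in $K$ for $n\ge1$. We first verify (1.3). Let $f^\star$ be the optimal value and $\phi_n:=d(x_n,X^\star)^2$. Inequality (2.5) with $\bar y=P_{X^\star}(x_n)$ and the convexity of $f$ give $\phi_{n+1}\le\phi_n-\alpha_n\Delta_n$, where
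$$\Delta_n:=2\big(f(x_n)-f^\star\big)-\alpha_n\|\nabla f(x_n)\|^2+\frac1{\alpha_n}\sum_i\omega_i\|r_i\|^2$$
and $r_i$ are the residuals at step $n$. The sequence $(\Delta_n)$ is bounded below.

If a subsequence of $(x_n)$ tends to $x\notin X^\star$, then $\liminf\Delta_n>0$ along it. Indeed, either $\sum_i\omega_ir_i\to x-U(x)\ne0$, or $f(x)>f^\star$. By compactness, for each $\epsilon>0$ there is therefore $\delta>0$ such that $\Delta_n\ge\delta$ for all large $n$ with $\phi_n\ge\epsilon$. Lemma 2.1(ii), with $B=2\epsilon$, proves (1.3).

Now fix $q\in\operatorname{ri}X^\star$ and a solution of (2.6). By Lemma 2.4(i), boundedness, and the monotonicity of $(\alpha_n)$, there is a constant $M_2$ such that $\tilde a_n:=\|x_n-q-\alpha_nz\|^2+M_2\alpha_n$ eventually satisfies

$$\tilde a_{n+1}\le\tilde a_n-2D_{\alpha_n}(x_n)+2E_{\alpha_n}. \tag{2.16}$$

If $\sum_n\alpha_n^p<\infty$, then $(\tilde a_n)$ converges. Thus $\lim\|x_n-q\|$ exists for every $q\in\operatorname{ri}X^\star$, and by density for every $q\in X^\star$. Taking $q$ to be a cluster point of $(x_n)$ proves convergence.

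If $\sum_n\alpha_n^p=\infty$, then (2.10) holds on arbitrarily late intervals with $\gamma_n=0$ and $\epsilon=1$. The construction above, with (2.16) in place of (2.7), gives a divergent instance. □

### 2.3 The selected solution at and beyond the threshold

Let $\mathcal I_0$ be the set of $i$ for which $X^\star$ lies in the boundary of $C_i$. For $i\notin\mathcal I_0$, convexity gives $\operatorname{ri}X^\star\subset\operatorname{int}C_i$. For $i\in\mathcal I_0$, let
$$g_i(x):=\sup_{\|\nu\|=1}\Big(\langle\nu,x\rangle-\sup_{y\in C_i}\langle\nu,y\rangle\Big).$$
This convex function is the signed distance to the boundary of $C_i$, and $d(\cdot,C_i)=\max\{g_i,0\}$. Where the boundary is of class $C^2$, so is $g_i$, and its Hessian on the boundary is the second fundamental form.

Suppose that (B1) holds and that each $g_i$ is differentiable on $\operatorname{ri}X^\star$. Since $g_i$ is convex and vanishes on $X^\star$, its gradient on $\operatorname{ri}X^\star$ is a constant unit vector $\nu_i$. The tangent cone there is $\{h:\langle\nu_i,h\rangle\le0\}$. Hence (B2) holds, and system (2.6) is the same for all $q\in\operatorname{ri}X^\star$.

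Let $\lambda_i$ and $e_i$ be the unique vectors from Lemma 2.3, and put $m_i:=\omega_i\|\lambda_i\|$. The $m_i$ are Lagrange multipliers, that is, $c+\sum_{i\in\mathcal I_0}m_i\nu_i=0$. The vectors $z$ that satisfy (2.6) form the nonempty polyhedron
$$Z:=\big\{z:\ \langle\nu_i,z+e_i\rangle\le0\ \ (i\in\mathcal I_0),\ \text{with equality if }m_i>0\big\}.$$

**Assumption 2.3.** *Condition (B1) holds on $\operatorname{ri}X^\star$, together with the following.*

(B4) *$f$ and $g_i$ $(i\in\mathcal I_0)$ are of class $C^2$ near $\operatorname{ri}X^\star$.*

(B5) *If $x\in\operatorname{ri}X^\star$ and $h\in V^\perp\setminus\{0\}$ satisfies $\langle c,h\rangle=0$ and $\langle\nu_i,h\rangle\le0$ $(i\in\mathcal I_0)$, then*
$$\Big\langle\Big(\nabla^2f(x)+\sum_{i\in\mathcal I_0}m_i\nabla^2g_i(x)\Big)h,h\Big\rangle>0.$$

Condition (B5) is the usual second-order sufficient condition, imposed only in directions orthogonal to $X^\star$. Assumption 2.3 implies Assumption 2.2 with $p=3$.

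For $x\in\operatorname{ri}X^\star$, define

$$\begin{aligned}\Phi(x,z)&:=\frac12\langle\nabla^2f(x)z,z\rangle+\frac12\sum_{i\in\mathcal I_0}m_i\big\langle\nabla^2g_i(x)(z+e_i),z+e_i\big\rangle,\\ \Psi(x)&:=\min_{z\in Z}\Phi(x,z).\end{aligned}\tag{2.17}$$

The minimum exists because a nonnegative quadratic function attains its infimum on a nonempty polyhedron. The function $\Psi$ depends neither on $x_0$ nor on the step sizes.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.3, $\Psi$ is convex. Denote its lower semicontinuous convex extension to $X^\star$, with values in $[0,\infty]$, again by $\Psi$. Suppose that $\alpha_n^3/\gamma_n\to\kappa\in[0,\infty]$. Then Algorithm 2.1 behaves as follows.*

(i) *If $\kappa=0$, then $x_n\to P_{X^\star}(x_0)$.*

(ii) *If $0<\kappa<\infty$, then $(x_n)$ converges to the unique minimizer of $\frac12\|x-x_0\|^2+\kappa\Psi(x)$ over $X^\star$.*

(iii) *If $\kappa=\infty$, then $d(x_n,\operatorname{argmin}_{X^\star}\Psi)\to0$.*

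### 2.4 Proof of Theorem 2.3

The functions $\rho$ and $D_\alpha$ do not depend on the choice of $q\in\operatorname{ri}X^\star$, because $c$ and the $\nu_i$ are orthogonal to $V$. For each $q$, we choose $z\in Z$ with $\Phi(q,z)=\Psi(q)$.

**Lemma 2.6.** *The function $\Psi$ is convex, and the following hold.*

(i) *For each $q\in\operatorname{ri}X^\star$, $E_\alpha\le\alpha^3\Psi(q)+o(\alpha^3)$.*

(ii) *If $\alpha\to0$ and $x\to\bar x\in X^\star$ along a sequence, then $\liminf\alpha^{-3}D_\alpha(x)\ge\Psi(\bar x)$.*

*Proof.* For $i\in\mathcal I_0$, put $\rho_i(x):=g_i(x)-\langle\nu_i,x-q\rangle$. The functions $\rho$ and $\rho_i$ are convex and nonnegative, and they vanish on $\operatorname{ri}X^\star$ together with their gradients.

Since $\langle\nu_i,z+e_i\rangle\le0$, we have $\varepsilon_i(\alpha)\le\rho_i(q+\alpha(z+e_i))$ for $i\in\mathcal I_0$. The other $\varepsilon_i(\alpha)$ vanish for small $\alpha$. Taylor's formula now gives (i).

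For the remaining assertions, fix a sequence $\alpha\to0$, whose index we suppress. Call a sequence of tuples $(x,(u_i)_{i\in\mathcal I_0})$ a *configuration at* $\bar x\in X^\star$ if
$$x\to\bar x,\qquad u_i=x+\alpha e_i+o(\alpha),\qquad\langle\nu_i,u_i-q\rangle\le0,\qquad m_i\langle\nu_i,u_i-q\rangle=o(\alpha).$$
Its *cost* is
$$W:=\alpha^{-2}\Big(\rho(x)+\sum_{i\in\mathcal I_0}m_i\rho_i(u_i)\Big).$$
Convex combinations of configurations are configurations, and the cost is convex. At $q\in\operatorname{ri}X^\star$, the *reference configuration* $x=q+\alpha z$, $u_i=x+\alpha e_i$ has cost tending to $\Psi(q)$. We show that every configuration at $\bar x$ satisfies

$$\liminf W\ge\Psi(\bar x). \tag{2.18}$$

First, let $\bar x\in\operatorname{ri}X^\star$. We may pass to a subsequence on which $W$ tends to its lower limit, and assume that this limit is finite. Let $\pi$ be the projection of $x$ onto the affine hull of $X^\star$, and set $\tilde z:=(x-\pi)/\alpha\in V^\perp$. Then $\pi\to\bar x$, and eventually $\pi\in\operatorname{ri}X^\star$. Taylor's formula at $\pi$ and the continuity of the Hessians give
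$$W=\Phi(\bar x,\tilde z)+o\big(1+\|\tilde z\|^2\big).$$
Moreover, $\langle\nu_i,\tilde z+e_i\rangle\le o(1)$ and $m_i\langle\nu_i,\tilde z+e_i\rangle=o(1)$.

Suppose that $\|\tilde z\|\to\infty$ along a subsequence, and let $h$ be a cluster point of $\tilde z/\|\tilde z\|$ along it. Then $h\in V^\perp$ is a unit vector with $\langle\nu_i,h\rangle\le0$ and $\langle c,h\rangle=-\sum_im_i\langle\nu_i,h\rangle=0$. Since $W$ is bounded, the quadratic form in (B5) vanishes at $h$, which is impossible. Thus $\tilde z$ is bounded. Its cluster points lie in $Z$, and (2.18) follows.

Applying this case to a convex combination of two reference configurations proves that $\Psi$ is convex on $\operatorname{ri}X^\star$. By [13, Theorem 7.5], its lower semicontinuous convex extension satisfies

$$\Psi(\bar x)=\lim_{\sigma\downarrow0}\Psi\big((1-\sigma)\bar x+\sigma q\big)\qquad(\bar x\in X^\star,\ q\in\operatorname{ri}X^\star). \tag{2.19}$$

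For general $\bar x\in X^\star$, combine the given configuration with the reference configuration at $q$. The case already proved gives
$$\Psi\big((1-\sigma)\bar x+\sigma q\big)\le(1-\sigma)\liminf W+\sigma\Psi(q)\qquad(0<\sigma<1).$$
Letting $\sigma\downarrow0$ proves (2.18).

To prove (ii), it suffices to consider subsequences on which $D_\alpha(x)=O(\alpha^3)$. By Lemma 2.4(ii), $x$ and the intermediate points $u_i\in C_i$ then form a configuration at $\bar x$. Since $g_i(u_i)\le0$, we have
$$\omega_i\langle\lambda_i,q-u_i\rangle=m_i\langle\nu_i,q-u_i\rangle\ge m_i\rho_i(u_i).$$
Hence $D_\alpha(x)\ge(1-\alpha L)\alpha^3W$, and (ii) follows from (2.18). □

*Proof of Theorem 2.3.* Part (i) follows from Theorem 2.1 with $p=3$. Let $\kappa>0$, and set $\tau_n:=\gamma_n+\alpha_n^3$ and $\theta:=\lim\gamma_n/\tau_n=1/(1+\kappa)\in[0,1)$. Define
$$F(x):=\theta\|x-x_0\|^2+2(1-\theta)\Psi(x),\qquad F_n:=\theta\|x_n-x_0\|^2+\frac{2(1-\gamma_n)}{\tau_n}D_{\alpha_n}(x_n).$$
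The set $X^\flat$ of minimizers of $F$ over $X^\star$ is nonempty and compact, and it is a singleton if $\theta>0$. Both (ii) and (iii) amount to $d(x_n,X^\flat)\to0$.

Write $a_n(q)$ for the sequence in Lemma 2.5. That lemma and Lemma 2.6(i) give

$$a_{n+1}(q)\le a_n(q)-\tau_n\big(F_n-F(q)\big)+o(\tau_n)\qquad(q\in\operatorname{ri}X^\star). \tag{2.20}$$

By (1.3) and Lemma 2.6(ii), $\liminf F_n\ge F(\bar x)$ along any subsequence on which $x_n\to\bar x$. Fix $\epsilon>0$. By compactness, there is $\delta>0$ such that $F_n\ge\min F+3\delta$ for all large $n$ with $d(x_n,X^\flat)\ge\epsilon$.

By (2.19), we can choose a finite set $Y\subset\operatorname{ri}X^\star$, within Hausdorff distance $\epsilon$ of $X^\flat$, on which $F\le\min F+\delta$. Put $\phi_n:=\min_{q\in Y}a_n(q)$. For large $n$, (2.20) gives one of two conclusions.

- If $d(x_n,X^\flat)\ge\epsilon$, then $\phi_{n+1}\le\phi_n-\delta\tau_n$.
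- Otherwise, since $F_n\ge0$, we have $\phi_{n+1}\le\phi_n+o(1)\le5\epsilon^2$.

Lemma 2.1(ii) yields $\limsup\phi_n\le5\epsilon^2$, and hence $\limsup d(x_n,X^\flat)\le4\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. □

### 2.5 Convergence analysis when the sets are analytic

Call a set *analytic* if it is defined by finitely many inequalities $\varphi_l\le0$, where each $\varphi_l$ is convex and real analytic on the whole space. Balls, ellipsoids, polyhedra, and their finite intersections are analytic. In particular, so are the sets in the experiments of [10]. For such sets there is no threshold.

**Theorem 2.4.** *Let Assumption 2.1 hold with $f=f_D$, and let all the sets $C_i$ (including $K$) and $Q^{(j)}$ be analytic. Then Algorithm 2.1 converges to $P_{X^\star}(x_0)$.*

*Proof.* We use the following observation (cf. [7]). Let $B$ be analytic, let $Y\subset B$ be convex with parallel subspace $V_Y$, and let $y\in\operatorname{ri}Y$. Then all normals to $B$ at points near $y$ are orthogonal to $V_Y$.

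Indeed, if $\varphi_l(y)=0$, then $\varphi_l$ vanishes on $Y$ by convexity, and on $y+V_Y$ by analyticity. A finite convex function that is constant on a line is constant on every parallel line, so $\varphi_l$ is invariant under translations in $V_Y$. The other inequalities are strict near $y$. This proves the observation.

Fix $q\in\operatorname{ri}X^\star$ and put $r^{(j)}(x):=Ax-P_{Q^{(j)}}(Ax)$. For $x\in X^\star$, firm nonexpansivity gives
$$0=\langle\nabla f(x)-\nabla f(q),x-q\rangle\ge\sum_jv^{(j)}\|r^{(j)}(x)-r^{(j)}(q)\|^2.$$
Hence the convex set $AX^\star-r^{(j)}(q)$ lies in $Q^{(j)}$, and $P_{Q^{(j)}}(Aq)$ is in its relative interior. By the observation, $r^{(j)}(x')\perp AV$ for $x'$ near $q$. Thus $\nabla f(x')\perp V$.

For such $x'$ and small $\alpha$, the intermediate points of $U(x'-\alpha\nabla f(x'))$ are near $q$. The observation, applied to $X^\star\subset C_i$, shows that the residuals are also orthogonal to $V$. If $\Pi$ is the orthogonal projection onto $V$, it follows that $\Pi S_\alpha(x')=\Pi x'$. In the same way, $\Pi P_K(x')=\Pi x'$.

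Now let $x$ be near $X^\star$, and set $x':=x-\Pi(x-q)$. Then $\Pi x'=\Pi q$ and $\|x'-q\|\le d(x,X^\star)$. Since $S_\alpha$ is nonexpansive for $\alpha\le2/L$, we obtain, for small $\alpha$,
$$\|\Pi(S_\alpha(x)-q)\|=\|\Pi(S_\alpha(x)-S_\alpha(x'))\|\le\|x-x'\|=\|\Pi(x-q)\|.$$
The same inequality holds for $P_K$.

The points $x_n$ and $\gamma_nx_0+(1-\gamma_n)S_{\alpha_n}(x_n)$ approach $X^\star$. Therefore, (2.2) and the identity used in (2.8) show that $\phi_n:=\|\Pi(x_n-q)\|^2$ satisfies
$$\phi_{n+1}\le(1-\gamma_n)\phi_n+\gamma_n\big(\|\Pi(q-x_0)\|^2-\|\Pi(x_n-x_0)\|^2\big)+o(\gamma_n).$$
By (1.3), $(\mathrm{Id}-\Pi)(x_n-q)\to0$. Hence $\phi_n=\|x_n-q\|^2+o(1)$, and the difference of squares above equals $\|q-x_0\|^2-\|x_n-x_0\|^2+o(1)$. Lemma 2.1(i) gives (2.9). Letting $q\to x^\circ$ completes the proof. □

## 3 Examples

Balls, cones, and half-spaces are the three kinds of simple sets named in [10]. By Theorem 2.4, problems made only of balls and half-spaces have the limit $x^\circ$. A single circular cone can change this.

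Take the data (2.11) with $\mu=1$, but replace $C_2$ with the circular cone
$$C_2:=\big\{(\xi,\eta,\zeta):\ 2(2+\xi)\zeta\ge\eta^2,\ \xi\ge-2,\ \zeta\ge0\big\}.$$
We still have $X^\star=[-1,1]\times\{(0,0)\}$, so the initial point $x_0=0$ is itself a compromise solution. All the boundaries are real analytic near $X^\star$, and (B5) holds because no nonzero $h$ satisfies its hypotheses.

Formula (2.12) holds with $t=3$. Thus $m_1=m_2=1$, $Z=\mathbb R\times\{(2,-2)\}$, and $\nabla^2g_2(\xi,0,0)=\operatorname{diag}(0,1/(2+\xi),0)$. From (2.17),
$$\Psi(\xi,0,0)=8+\frac{9}{2(2+\xi)}.$$

Let $\alpha_n=(n+1)^{-1/5}$ and $\gamma_n=(n+1)^{-b}$. Every $b\in(1/5,4/5)$ is admissible, and Theorem 2.3 gives the following limits.

| Exponent | $\kappa$ | Limit of $(x_n)$ |
|---|---|---|
| $1/5<b<3/5$ | $0$ | $(0,0,0)$ |
| $b=3/5$ | $1$ | $(\xi,0,0)$, where $2\xi(2+\xi)^2=9$, so $\xi\approx0.64$ |
| $3/5<b<4/5$ | $\infty$ | $(1,0,0)$ |

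The condition $b<2a$ covers only $b<2/5$. In the last row, the algorithm leaves the solution at which it started and converges to a solution as far from it as possible. Thus, further local smoothness of the boundaries cannot raise the exponent 3 for selection of the nearest solution.

The limit also depends on the order of the projections. Keep the same sets, and compare two cyclic schemes. In both, $\lambda_1=(0,1,0)$, $\lambda_2=(0,0,-1)$, and $Z=\mathbb R\times\{(0,0)\}$.

- For $T=P_{C_3}P_{C_2}P_{C_1}$, we have $e_2=0$ and $\Psi\equiv0$.
- For $T=P_{C_3}P_{C_1}P_{C_2}$, we have $e_2=(0,1,0)$ and $\Psi(\xi,0,0)=1/(2(2+\xi))$.

At $b=3/5$, the first order gives the limit $0$. The second gives $(\xi,0,0)$, where $\xi>0$ solves $2\xi(2+\xi)^2=1$.

## 4 Conclusion

We studied which compromise solution is selected by the algorithm of [10] when a bounded constraint set is handled by projections. Under Assumption 2.2, the condition $s_n\to0$ is exactly what guarantees convergence, and the limit is then the solution nearest to the anchor. For smooth boundaries, the critical anchor weight is $\alpha_n^3$. Under Assumption 2.3, the term that competes with the anchor at this scale is the convex curvature function $\Psi$. For split feasibility problems with globally analytic sets, the nearest solution is selected for all admissible step sizes.

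The results are finite-dimensional. When $\alpha_n^3/\gamma_n\to\infty$ and $\Psi$ has several minimizers, Theorem 2.3 locates the cluster points but does not assert convergence.
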